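\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IO}{\mathrm{IO}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The I/O Complexity of Stable Attention, or\\ What Does It Cost to Beat FlashAttention?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FlashAttention computes attention on $N$ tokens of dimension $d$ with $O(N^2d^2/M)$ transfers between memory and a cache of size $M$. Saha and Ye showed that this is optimal for $M\ge d^2$ among algorithms that compute every entry of $QK^\top$. Their bound does not cover algorithms that avoid these entries or only approximate the output. For $M<d^2$, they left the complexity open beyond standard matrix multiplication.

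We settle these questions for numerically stable algorithms. Let $d\le N\le d^{O(1)}$, and suppose that an algorithm approximates attention on Gaussian inputs to a small constant relative error. If $\kappa$ is its roundoff noise gain, measured in a Sobolev norm, then
\[
\IO\cdot\kappa^2=\Omega\left(\min\left(\frac{N^2d}{\sqrt M},\frac{N^2d^2}{M}\right)\right).
\]
The algorithm may use arbitrary smooth operations in the cache, recomputation, randomness and unlimited memory, and it need not compute any score. The bound is attained with $\kappa=O(1)$ in both cache regimes. For bounded-degree algorithms with random rounding errors, it follows that saving a factor $R$ in I/O costs $\frac12\log_2R-O(1)$ bits of accuracy. The same method extends the Hong--Kung bound from the standard matrix multiplication algorithm to all stable algorithms. The proof rests on a conservation law for the words entering and leaving the cache, and on an analytic form of matrix compression.
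\end{abstract}

\section{Introduction}

Self-attention \cite{Vas17} maps matrices $Q,K,V\in\R^{N\times d}$ to $\mathrm{softmax}(QK^\top/\sqrt d)V$. Much of its cost comes from moving data between a large memory and a cache of size $M$. FlashAttention \cite{Dao22} reduces the number of these I/O operations to $O(N^2d^2/M)$.

Saha and Ye \cite{SY24} asked whether one can do better. For algorithms built from standard matrix multiplication, they determined the I/O complexity to be $\Theta(\min(N^2d/\sqrt M,N^2d^2/M))$. For $M\ge d^2$, they extended the lower bound to every algorithm that forms all $N^2$ entries of $QK^\top$ in its cache. They posed the small cache case, and with it rectangular matrix multiplication, as an open problem.

The entries of $QK^\top$ are not part of the output, however, and an algorithm has no obligation to form them. Approximation algorithms routinely avoid them \cite{AS23,PSZ26}. Exact algebraic algorithms can also extract information from a thin matrix product in less time than it takes to list its entries \cite{AV26}. We would therefore like a lower bound that does not prescribe any intermediate value.

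Some hypothesis appears unavoidable, since a superlinear I/O bound for all finite-precision algorithms would also be a superlinear bound on running time. We choose one that attention kernels have good reason to satisfy. They work with very short number formats, so they cannot afford to amplify rounding errors. We show that a quantitative version of this requirement determines the I/O complexity in both cache regimes, even for approximation on random inputs.

\subsection{Related Work}

The closest work is \cite{SY24}. Recent I/O lower bounds for derivatives of attention \cite{GCL26} and for cache-oblivious attention \cite{BCCG27} retain the assumption that the scores are computed. Papp, Sobczyk and Zouzias \cite{PSZ26} study the I/O complexity of the polynomial method of Alman and Song \cite{AS23}. Their lower bounds beyond $\Omega(Nd)$ are specific to that method. Lower bounds on running time appear in \cite{AS23,SXYY26}.

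For matrix multiplication, the classical I/O lower bounds fix the products to be computed. They cover the standard algorithm \cite{HK81}, Strassen-like algorithms \cite{BDHS12,BD17}, and other given bilinear algorithms \cite{SDH17}. A separate literature relates stability to the number of operations. Miller \cite{Mil75} showed that componentwise stability requires cubically many multiplications. Fast algorithms can be run with polynomial error growth \cite{DDHK07}, which is a weaker notion of stability than ours. Dai and Lim \cite{DL23} relate error growth to the tensor nuclear norm, which Derksen \cite{Der16} computed for matrix multiplication. For exact bilinear algorithms and constant $M$, Theorem~\ref{thm:mm} follows from his computation.

Our proofs borrow several ideas. Noise gain under root-mean-square scaling comes from digital filter design \cite{MR76}. Mixed derivatives were used for communication lower bounds by Abelson \cite{Abe80}, and reverse differentiation for circuit lower bounds by Baur and Strassen \cite{BS83}. Bounding communication by a sum of products of norms is in the spirit of \cite{LS09}. Our division into heavy and light rows is a spectral version of the one in the compression argument of \cite{SY24}.

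\subsection{Our Contributions}

We view an algorithm as a sequence of \emph{tiles}, each of which moves at most $M$ words and applies an arbitrary smooth map (Definition~\ref{def:tiled}). Its \emph{noise gain} $\kappa_0$ is the factor by which independent rounding errors in these words are amplified in the output. The gain $\kappa_k$ is the same quantity with $k$ derivatives included in the norms (Definition~\ref{def:gain}). Errors are measured in mean square on Gaussian inputs. Our main result is the following tradeoff.

\begin{theorem}\label{thm:main}
For every integer $C\ge1$ there are constants $\epsilon_C,c>0$ and $d_0$ such that the following holds for all $N\ge d\ge d_0$ and all $M\ge 1$. Every tiled algorithm with cache size $M$ that computes attention with relative error at most $\epsilon_C$ satisfies
\[
\IO\cdot\kappa_{8C+1}^2\ \ge\ c\,N\min(N,d^C)\cdot\min\left(\frac d{\sqrt M},\frac{d^2}M\right).
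\]
\end{theorem}

The tilings of \cite{Dao22} and \cite{SY24} are stable, and so they match this bound when $N\le d^C$.

\begin{theorem}\label{thm:upper}
Fix $k$, let $N\ge d\ge d_0(k)$, and let $3\le M\le Nd$. Attention can be computed exactly with $\kappa_k=O(1)$ and $\IO=O(\min(N^2d/\sqrt M,N^2d^2/M))$.
\end{theorem}

Thus, for polynomially long sequences, stable attention has I/O complexity
\[
\Theta\left(\min\left(\frac{N^2d}{\sqrt M},\frac{N^2d^2}{M}\right)\right),
\]
whether it is computed exactly or to a small constant error. Taking $M=3$ shows that it also requires $\Omega(N^2d)$ nonlinear binary operations. Some term like $\min(N,d^C)$ is necessary, because at constant error the polynomial method uses only $Nd^{O(1)}$ operations. Theorem~\ref{thm:main} shows that for every stable method this exponent of $d$ must grow as the error shrinks.

For polynomial algorithms the tradeoff can be stated directly in terms of rounding, with no derivatives and no first-order approximation.

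\begin{theorem}\label{thm:float}
Fix $C$ and $D$, and let $d_0\le d\le N\le d^C$. Take a deterministic tiled algorithm with polynomial tile maps, and multiply each word by $1+\lambda\xi$, where $0<\lambda\le1$ and the variables $\xi$ are independent standard Gaussians. Suppose that all words and outputs have degree at most $D$ in the inputs and the noise. If the noisy algorithm computes attention with relative error $\delta\le\epsilon_C$, then
\[
\IO=\Omega\left(\frac{\lambda^2}{\delta^2}\min\left(\frac{N^2d}{\sqrt M},\frac{N^2d^2}{M}\right)\right).
\]
\end{theorem}

Here $\log_2(\delta/\lambda)$ is the number of bits lost between the word format and the output. Finally, we obtain the Hong--Kung bound with no assumption on which products are formed.

\begin{theorem}\label{thm:mm}
Every tiled algorithm with cache size $M$ that multiplies an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix with relative error at most $1/2$ satisfies $\IO\cdot\kappa_2^2=\Omega(n_1n_2n_3/\sqrt M)$.
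\end{theorem}

The main difficulty is to measure the progress of a tile that computes nothing recognizable. We take a mixed derivative of the output of high order, and correlate it with a fixed multilinear test form. The chain rule distributes this derivative among the tiles. It also expresses the share of each tile in several different ways as a short sum of products (Lemma~\ref{lem:conserve}). One expression confines the share to a subspace of dimension $O(M)$ on the query side. We split the projection onto this subspace into a part concentrated on few tokens and a part spread over many (Lemma~\ref{lem:split}). Two further expressions then bound the two parts (Lemma~\ref{lem:product}). Both cache regimes come out of the same calculation.

\section{Preliminaries}

For an array $f$, let $|f|$ be the Euclidean norm of all its entries. For a random array, let $\|f\|=(\E|f|^2)^{1/2}$. We write $\|\cdot\|_\op$ for the operator norm, $Q_i$ for row $i$ of $Q$, and $\nabla^jf$ for the array of partial derivatives of order $j$. We use four standard facts. The first three can be found in \cite{OD14}, and the last is from \cite{CW01}.
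\begin{description}
\item[F1.] If $\xi$ is a standard Gaussian vector and $f$ is smooth with $f,\partial_if\in L^2$, then $\E[\xi_if]=\E[\partial_if]$.
\item[F2.] A vector-valued polynomial $f$ of degree $D$ in independent uniform signs has $(\E|f|^4)^{1/4}\le3^{D/2}\|f\|$.
\item[F3.] A vector-valued polynomial $f$ of degree $D$ in standard Gaussians has $\|\nabla f\|^2\le D\|f-\E f\|^2$.
\item[F4.] A nonzero real polynomial $f$ of degree at most $D$ in standard Gaussians has $\Pr[|f|\le\theta\|f\|]=O(D\theta^{1/D})$.
\end{description}

\subsection{The Attention Mechanism}

All input entries are independent standard Gaussians. Put
\[
s_{ij}=\frac{\ip{Q_i}{K_j}}{\sqrt d},\qquad A_{ij}=e^{s_{ij}},\qquad \ell_i=\sum_jA_{ij},\qquad p_{ij}=\frac{A_{ij}}{\ell_i}.
\]
Attention is the matrix $G$ with rows $G_i=\sum_jp_{ij}V_j$. An output $\hat G$ has \emph{relative error} $\|\hat G-G\|/\|G\|$. We use the same convention when the target $G$ is a matrix product.

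\begin{lemma}\label{lem:moments}
Fix $q\ge1$ and let $d$ be sufficiently large. In $L^q$, we have $e^{\pm s_{ij}}=O(1)$, $1/\ell_i=O(1/N)$ and $p_{ij}=O(1/N)$. Moreover, $\|G\|^2=\Theta(d)$.
\end{lemma}

\begin{proof}
For fixed $\theta$, we have $\E e^{\theta s_{ij}}=(1-\theta^2/d)^{-d/2}=O(1)$. Convexity gives $1/\ell_i\le N^{-2}\sum_je^{-s_{ij}}$, and H\"older's inequality then bounds $p_{ij}$. Finally, $\|G\|^2=d\sum_{i,j}\E p_{ij}^2$ and $\sum_jp_{ij}^2\ge1/N$.
\end{proof}

\subsection{The Memory Hierarchy}

\begin{definition}[Tiled Algorithm]\label{def:tiled}
A \emph{tiled algorithm} with input $X$ is a finite sequence of tiles. Each tile has real \emph{operands} and \emph{results}, which together are called its \emph{words}.
\begin{enumerate}
\item Each operand is an affine function of $X$ and the results of earlier tiles.
\item The results of a tile are a $C^\infty$ function of its operands, defined on an open set containing all values that occur.
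\item The output $\hat G$ is an affine function of $X$ and all results.
\end{enumerate}
The algorithm has \emph{cache size} $M$ if each tile has at most $M$ words. Its \emph{cost} $\IO$ is the total number of words. The coefficients and tile maps may depend on a random seed, which is then included in all expectations.
\end{definition}

This contains the usual model. Consider an algorithm that makes $I\ge M$ transfers in a fixed order and applies smooth operations in a cache of size $M$. Cut it into epochs of $M$ transfers, as in \cite{HK81,SY24}. The operands of an epoch are the initial cache contents and the previously stored words that it reads. Its results are the words that it writes and the final cache contents. This gives a tiled algorithm with cache size $4M$ and cost $O(I)$. We treat data-dependent branching in Section~\ref{sec:mainproof}.

The model is more generous than the usual one, because linear combinations are free and exact. In particular, a running sum or a value that stays in the cache need not be counted as a word of every tile. This reflects mixed-precision kernels, which use short operands and long accumulators.

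\subsection{Numerical Stability}

Each word $g$ is a smooth function of $X$. Its \emph{sensitivity} $\bar g(X)$ is the derivative of $\hat G$ with respect to an additive perturbation of that word. It is an array of the same shape as $\hat G$. Let
\[
\|f\|_{(k)}=\max_{0\le j\le k}\|\nabla^jf\|,
\]
where the derivatives are with respect to $X$.

\begin{definition}[Noise Gain]\label{def:gain}
The \emph{noise gain of order $k$} of a tiled algorithm with target $G$ is given by
\[
\kappa_k^2=\frac1{\|G\|^2}\sum_{\text{words }g}\|g\|_{(k)}^2\,\|\bar g\|_{(k)}^2 .
\]
We set $\kappa_k=\infty$ if any norm in the sum is infinite.
\end{definition}

If every word $g$ receives independent centered noise of standard deviation $\lambda\|g\|$, then the output changes by a relative amount $\lambda\kappa_0$ to first order. If all words and sensitivities are polynomials of degree at most $D$, then F3 gives
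\begin{equation}\label{eq:poly}
\kappa_k\le D^k\kappa_0 .
\end{equation}
For bilinear algorithms, therefore, all the gains agree up to constants.

In general the derivatives cannot be left out. An algorithm could replace each intermediate value $g$ by the three words $(g,\cos Lg,\sin Lg)$, and decode them with
\[
(a,b,c)\mapsto a+(c\cos La-b\sin La)/L .
\]
The three sensitivities tend to zero as $L\to\infty$. This would give Strassen's algorithm $\kappa_0=O(1)$, so Theorem~\ref{thm:mm} fails for $\kappa_0$. The derivatives in $\kappa_k$ charge for extra precision hidden in this way.

\section{I/O Complexity and Conservation}

\subsection{The Share of a Tile}

Fix a tiled algorithm and its seed. Let $Z$ be an array of new variables shaped like the output, and put
\[
F(X,Z)=\ip Z{\hat G(X)},\qquad g^*=\ip Z{\bar g}.
\]
A \emph{slot} is a set of variables. Fix a family $\Sigma$ of at least three disjoint slots. One of them, called $\zeta$, consists of variables of $Z$, and the others consist of variables of $X$.

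A \emph{form on $S\subseteq\Sigma$} is a polynomial whose monomials consist of exactly one variable from each slot of $S$. Norms and inner products of forms refer to their coefficients. Fix a base point. For a smooth function $f$, let $\nabla_Sf$ be the form on $S$ whose coefficients are the corresponding mixed partial derivatives of $f$ at that point.

Let $\varepsilon_g=1$ for an operand and $\varepsilon_g=-1$ for a result. For a tile $t$ and a nonempty set $S\subset\Sigma$ with $\zeta\notin S$, define two forms on $\Sigma$ by
\[
\Phi^t_S=\sum_{g\in t}\varepsilon_g\,\nabla_Sg\cdot\nabla_{S^c}g^*,\qquad \Phi^t_{S^c}=-\Phi^t_S .
\]
Thus for every proper nonempty $S$, the form $\Phi^t_S$ is a sum of at most $M$ products $\varphi\psi$, with $\varphi$ a form on $S$ and $\psi$ a form on $S^c$. We call $|\varphi||\psi|$ the \emph{weight} of such a product. The total weight of the tile is
\[
\gamma_t=\sum_{g\in t}\ \sum_{\emptyset\ne S\not\ni\zeta}|\nabla_Sg|\,|\nabla_{S^c}g^*| .
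\]

\begin{lemma}[Conservation]\label{lem:conserve}
The following hold at every base point.
\begin{enumerate}
\item[(a)] For every tile $t$ and all distinct slots $\sigma,\tau$, we have $\sum_{S:\,\sigma\in S,\,\tau\notin S}\Phi^t_S=0$.
\item[(b)] The sum $\sum_t\Phi^t_S$ equals $\nabla_\Sigma F$ if $|S|=1$, and equals $0$ if $2\le|S|\le|\Sigma|-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u$ range over the operands of $t$ and $w$ over its results. The chain rule gives $u^*=\sum_ww^*\,\partial w/\partial u$ and $dw=\sum_u(\partial w/\partial u)\,du$. Hence
\[
\sum_{g\in t}\varepsilon_g\,g^*\,dg=0
\]
identically. Evaluate $dg$ in the slot $\sigma$ and differentiate once in each other slot. Words do not depend on $Z$, so the Leibniz rule shows that
\[
E_\sigma:=\sum_{S:\,\sigma\in S,\,\zeta\notin S}\Phi^t_S=0 .
\]
For $\sigma=\zeta$ this sum is empty. In $E_\sigma-E_\tau$, the sets containing both $\sigma$ and $\tau$ cancel. Replacing each remaining set of $E_\tau$ by its complement gives the claim.

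(b) Now let $u$ and $w$ range over all tiles. Write
\[
u=L_u(X)+\sum_wc_{uw}w,\qquad F=\ip Z{L(X)}+\sum_wz_ww,
\]
where $L_u$ and $L$ are affine and $z_w$ is linear in $Z$. Then $w^*=z_w+\sum_uc_{uw}u^*$. For nonempty $S\not\ni\zeta$, the terms containing $c_{uw}$ cancel, leaving
\[
\sum_t\Phi^t_S=\sum_u\nabla_SL_u\cdot\nabla_{S^c}u^*-\sum_w\nabla_Sw\cdot\nabla_{S^c}z_w .
\]
The first sum vanishes unless $|S|=1$. In that case it equals $\nabla_\Sigma F$, because $d_XF=\ip Z{dL}+\sum_uu^*\,dL_u$ and $|\Sigma|\ge3$. The second sum vanishes unless $S^c=\{\zeta\}$, in which case it also equals $\nabla_\Sigma F$. Sets containing $\zeta$ follow by taking complements.
\end{proof}

An identity in (a) never contains both a set and its complement. Its products therefore have total weight at most $\gamma_t$.

The next lemma turns a bound for single tiles into an I/O bound. Let $Z$ be a standard Gaussian array independent of everything else, and put $F_0=\ip ZG$.

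\begin{lemma}\label{lem:transfer}
Let $T$ be a form on $\Sigma$. Suppose that $|\ip{\nabla_\Sigma F}T|\le\eta\sum_t\gamma_t$ for every base point and seed. If the algorithm has relative error at most $\epsilon$, then
\[
\E[F_0T]-\epsilon\|G\|\,|T|\ \le\ 2^{|\Sigma|}\,\eta\,\sqrt{\IO}\;\kappa_{|\Sigma|-1}\|G\| .
\]
\end{lemma}

\begin{proof}
Put $k=|\Sigma|-1$ and assume that $\kappa_k$ is finite. Since $\|T\|=|T|$ and $\|F-F_0\|=\|\hat G-G\|$, the left side is at most $\E[FT]$. The output is affine in $X$ and the words, so for almost every seed its derivatives of order at most $k$ lie in $L^2$. Applying F1 repeatedly to each monomial of $T$ gives $\E[FT]=\E\ip{\nabla_\Sigma F}T$, where the base point is Gaussian. Two applications of Cauchy--Schwarz give
\[
\E\sum_t\gamma_t\le2^{|\Sigma|}\sum_g\|g\|_{(k)}\|\bar g\|_{(k)}\le2^{|\Sigma|}\sqrt{\IO}\;\kappa_k\|G\| .\qedhere
\]
\end{proof}

\subsection{Heavy and Light Rows}

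Let $W$ be a linear map from $\R^{N\times h}$ to itself. Write $W_i:\R^{N\times h}\to\R^h$ for the map $x\mapsto(Wx)_i$.

\begin{definition}
Let $m\ge1$ and $\|W\|_\op\le1$. We call $W$ \emph{$m$-heavy} if $\sum_i\|W_i\|_\op^2\le\sqrt m$. We call $W$ \emph{$m$-light} if $\sum_i|W_i|^2\le m$ and $|\sum_ic_iW_i|^2\le\sqrt m\,|c|^2$ for all $c\in\R^N$.
\end{definition}

\begin{lemma}\label{lem:split}
Every orthogonal projection $P$ on $\R^{N\times h}$ of rank at most $m$ is the sum of an $m$-heavy map $W^{\rm H}$ and an $m$-light map $W^{\rm L}$.
\end{lemma}

\begin{proof}
The Gram matrix $\rho=(\ip{P_i}{P_{i'}})_{i,i'}$ is positive semidefinite, with trace $|P|^2\le m$. Let $H\in\R^{N\times N}$ project onto its eigenvectors with eigenvalue greater than $\sqrt m$. Then $\operatorname{tr}H\le\sqrt m$. Set
\[
W^{\rm H}x=H\cdot(Px),\qquad W^{\rm L}x=(I-H)\cdot(Px).
\]
Both maps are contractions. We have $\|W^{\rm H}_i\|_\op^2\le|H_i|^2=H_{ii}$, so the first is heavy. The maps $W^{\rm L}_i$ have Gram matrix $(I-H)\rho(I-H)$. This has trace at most $m$ and operator norm at most $\sqrt m$, so the second is light.
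\end{proof}

\subsection{Matrix Multiplication}

As a first application, we prove the bound for rectangular matrix products.

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
In this proof, let $A$ and $B$ denote the two factors. Take the slots $A,B,Z$ and the form $T=\ip Z{AB}$. For a linear map $W$ on $\R^{n_1\times n_2}$, put $T_W=\ip Z{(WA)B}$.

Fix a tile and omit it from the notation. The form $\Phi_{\{A\}}$ is a sum of at most $M$ products. Let $P$ project onto the span of their factors in the slot $A$, so that $\ip{\Phi_{\{A\}}}T=\ip{\Phi_{\{A\}}}{T_P}$. Lemma~\ref{lem:conserve}(a) gives $\Phi_{\{A\}}=-\Phi_{\{A,Z\}}=-\Phi_{\{A,B\}}$. Lemma~\ref{lem:split} with $m=M$ now yields
\[
\ip{\Phi_{\{A\}}}T=-\ip{\Phi_{\{A,Z\}}}{T_{W^{\rm H}}}-\ip{\Phi_{\{A,B\}}}{T_{W^{\rm L}}} .
\]

Substituting a fixed matrix $B^0$ for $B$ in $T_{W^{\rm H}}$ leaves a form of squared norm
\[
\sum_i|(B^0)^\top W^{\rm H}_i|^2\le\sqrt M\,|B^0|^2 .
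\]
Substituting a fixed matrix $Z^0$ for $Z$ in $T_{W^{\rm L}}$ leaves a form of squared norm
\[
\sum_j\Big|\sum_iZ^0_{ij}W^{\rm L}_i\Big|^2\le\sqrt M\,|Z^0|^2 .
\]
So each product in the two terms contributes at most $M^{1/4}$ times its weight. Hence $|\ip{\Phi^t_{\{A\}}}T|\le2M^{1/4}\gamma_t$.

By Lemma~\ref{lem:conserve}(b), we may apply Lemma~\ref{lem:transfer} with $\eta=2M^{1/4}$. Here $F_0=T$ and $\|G\|^2=|T|^2=n_1n_2n_3$. We obtain $\frac12\sqrt{n_1n_2n_3}\le16M^{1/4}\sqrt{\IO}\,\kappa_2$.
\end{proof}

\section{I/O Complexity of Stable Attention}

Fix $C$. Throughout this section, implied constants may depend on $C$, and $N\ge d$ are sufficiently large. Put
\[
r=4C+1,\qquad h=\lfloor d/r\rfloor,\qquad \Lambda=1+N/h^C .
\]
We use $2r$ slots, each an $N\times h$ matrix of variables. The slots $x^1,\dots,x^{r-1}$ are disjoint blocks of $h$ columns of $Q$, and $y^1,\dots,y^{r-1}$ are the corresponding blocks of $K$. The slots $x^r=\zeta$ and $y^r$ are the first $h$ columns of $Z$ and of $V$. We call the $x^a$ \emph{query slots} and the $y^a$ \emph{key slots}. Our test form is
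\[
T=h^{-r/2}\sum_{i,j=1}^N\ \prod_{a=1}^r\ip{x^a_i}{y^a_j}.
\]
It has $N^2h^r$ distinct monomials, so $|T|=N$. We need many factors because a form of this kind with few factors can be evaluated cheaply through a low-rank expansion.

\subsection{Correlation with the Test Form}

\begin{lemma}\label{lem:corr}
For attention, $\E[F_0T]=\Omega(N\sqrt d)$.
\end{lemma}

\begin{proof}
We have $F_0=\sum_{i,j}p_{ij}\ip{Z_i}{V_j}$. Averaging over $Z$ and $V$ gives
\[
\E[F_0T]=h^{1-r/2}\sum_{i,j}\E\Big[p_{ij}\prod_{a<r}\ip{x^a_i}{y^a_j}\Big].
\]
The weight $p_{ij}$ depends on $K_j$ only through $s_{ij}$. Let $\partial$ denote differentiation in $s_{ij}$. Applying F1 in $y^a_j$ replaces the factor $\ip{x^a_i}{y^a_j}$ by the operator $d^{-1/2}|x^a_i|^2\,\partial$. With $\Pi_i=\prod_{a<r}(|x^a_i|^2/h)$, we get
\[
\E[F_0T]=\sqrt h\,(h/d)^{(r-1)/2}\sum_{i,j}\E\big[\Pi_i\,\partial^{r-1}p_{ij}\big].
\]
Since $\partial p_{ij}=p_{ij}-p_{ij}^2$, induction gives $\partial^{r-1}p_{ij}=p_{ij}+O(p_{ij}^2)$. We also have $\sum_jp_{ij}=1$, $\E\Pi_i=1$ and $\E\Pi_i^2\le3^r$. By Lemma~\ref{lem:moments}, $\E[\Pi_ip_{ij}^2]=O(N^{-2})$. The last sum is therefore $N+O(1)$.
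\end{proof}

\subsection{Compression Lower Bounds}

Let $\omega=(x^2,\dots,x^r)$ be filled with independent uniform signs. For a form $\varphi$, let $\varphi[\omega]$ be the result of substituting these values into whichever of the slots it has. Distinct monomials in $\omega$ are orthonormal. Hence two forms on the same set satisfy
\begin{equation}\label{eq:iso}
\ip\varphi{\varphi'}=\E\ip{\varphi[\omega]}{\varphi'[\omega]} .
\end{equation}
In this subsection, all expectations are over $\omega$. For a linear map $W=W(\omega)$ on $\R^{N\times h}$, let $T_W[\omega]$ be $T[\omega]$ with $x^1$ replaced by $Wx^1$.

The next lemma limits the contribution of a single product. The map $W$ may depend on $\omega$ in an arbitrary way.

\begin{lemma}\label{lem:product}
Let $S\subset\Sigma$ contain $x^1$ and at least one key slot. Suppose that one of the following holds:
\begin{enumerate}
\item[(H)] $y^1\notin S$, and $W(\omega)$ is $m$-heavy for every $\omega$;
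\item[(L)] $y^2\notin S$, and $W(\omega)$ is $m$-light for every $\omega$.
\end{enumerate}
Then for all forms $\varphi$ on $S$ and $\psi$ on $S^c$,
\[
\big|\E\ip{\varphi[\omega]\psi[\omega]}{T_W[\omega]}\big|=O\left(\sqrt{\Lambda\Big(\frac{\sqrt m}h+\frac m{h^2}\Big)}\right)|\varphi|\,|\psi| .
\]
\end{lemma}

\begin{proof}
For $a\ge2$, the vector $e^a_i=x^a_i/\sqrt h$ has unit length. Define the unit tensors
\[
\alpha_i=\bigotimes_{a\ge2:\ y^a\in S}e^a_i,\qquad \beta_i=\bigotimes_{a\ge2:\ y^a\notin S}e^a_i ,
\]
where an empty product is $1$.

Let $\varphi_j$ be the part of $\varphi[\omega]$ that uses row $j$ in every key slot, and define $\psi_j$ in the same way. Both forms have a key slot, so
\begin{equation}\label{eq:rows}
\sum_j|\varphi_j|^2\le|\varphi[\omega]|^2,\qquad \sum_j|\psi_j|^2\le|\psi[\omega]|^2 .
\end{equation}
Obtain $\varphi_{ij}$ and $\psi_{ij}$ from $\varphi_j$ and $\psi_j$ by substituting $y^a_j=e^a_i$ for all $a\ge2$. That is, we contract them with $\alpha_i$ and $\beta_i$. The product $\varphi_{ij}\psi_{ij}$ is a bilinear form in $x^1$ and $y^1_j$, which we identify with a linear map $\R^{N\times h}\to\R^h$. By the definition of $T$,
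\[
\ip{\varphi[\omega]\psi[\omega]}{T_W[\omega]}=h^{-1/2}J,\qquad\text{where }J=\sum_{i,j}\ip{W_i}{\varphi_{ij}\psi_{ij}} .
\]

Together, $\alpha_i$ and $\beta_i$ have $4C$ factors. So one of them is \emph{long}, meaning that it has at least $2C$ factors. Suppose that $\alpha$ is long, and let $\Gamma$ be the Gram matrix of $\alpha_1,\dots,\alpha_N$. Its diagonal entries are $1$, and $\E\Gamma_{ii'}^2\le h^{-2C}$ for $i\ne i'$. Hence $(\E\|\Gamma\|_\op^2)^{1/2}\le\Lambda$. Also $\sum_i|\varphi_{ij}|^2\le\|\Gamma\|_\op|\varphi_j|^2$. By \eqref{eq:rows}, Cauchy--Schwarz, F2 and \eqref{eq:iso},
\begin{equation}\label{eq:long}
\sum_{i,j}\|\varphi_{ij}\|^2\le\Lambda\,\big(\E|\varphi[\omega]|^4\big)^{1/2}=O(\Lambda)\,|\varphi|^2 .
\end{equation}
If $\beta$ is long, the same bound holds for $\psi$.

\medskip\noindent\emph{Case 1: $\beta$ is long.}
Fix $\omega$ and $j$. If $y^1\notin S$, then $\psi_{ij}\in\R^h$, and the terms of $J$ with index $j$ sum to
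\[
\Big\langle\varphi_j,\ \sum_i(W_i^\top\psi_{ij})\otimes\alpha_i\Big\rangle .
\]
For each coordinate $\nu$ of $\alpha$, the bound $\|W\|_\op\le1$ gives $|\sum_i\alpha_{i\nu}W_i^\top\psi_{ij}|^2\le\sum_i\alpha_{i\nu}^2|\psi_{ij}|^2$.

If $y^1\in S$, then (L) holds and $\psi_{ij}$ is a scalar. The same terms now sum to
\[
\Big\langle\varphi_j,\ \sum_i\psi_{ij}W_i\otimes\alpha_i\Big\rangle ,
\]
and lightness gives $|\sum_i\alpha_{i\nu}\psi_{ij}W_i|^2\le\sqrt m\sum_i\alpha_{i\nu}^2\psi_{ij}^2$.

Summing over $\nu$ shows that either inner product has absolute value at most $m^{1/4}|\varphi_j|(\sum_i|\psi_{ij}|^2)^{1/2}$. Now apply Cauchy--Schwarz over $j$ and $\omega$, and use \eqref{eq:rows} and the bound \eqref{eq:long} for $\psi$. This gives
\[
\E|J|=O\big(m^{1/4}\sqrt\Lambda\big)|\varphi||\psi| .
\]

\medskip\noindent\emph{Case 2: $\alpha$ is long.}
Put $\mu_i=\|W_i\|_\op^2$ under (H), and $\mu_i=|W_i|^2$ under (L). Under (H) the map $\varphi_{ij}\psi_{ij}$ has rank at most one, because $S$ separates $x^1$ from $y^1$. So under either hypothesis,
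\[
|\ip{W_i}{\varphi_{ij}\psi_{ij}}|\le\sqrt{\mu_i}\,|\varphi_{ij}|\,|\psi_{ij}| .
\]
The coefficients of $\varphi_{ij}$ and $\psi_{ij}$ are polynomials of degree at most $2r$ in $\omega$. Put $\bar\mu_i=\E\mu_i$. H\"older's inequality with exponents $2,4,4$, followed by F2, Cauchy--Schwarz and \eqref{eq:long}, gives
\begin{equation}\label{eq:case2}
\E|J|\le O(1)\sum_{i,j}\sqrt{\bar\mu_i}\,\|\varphi_{ij}\|\,\|\psi_{ij}\|
\le O(\sqrt\Lambda)\,|\varphi|\Big(\sum_{i,j}\bar\mu_i\|\psi_{ij}\|^2\Big)^{1/2}.
\end{equation}
The weights $\bar\mu_i$ no longer depend on $\omega$.

Under (H), we have $|\psi_{ij}|\le|\psi_j|$ and $\sum_i\bar\mu_i\le\sqrt m$. So the last sum in \eqref{eq:case2} is at most $\sqrt m\,|\psi|^2$.

Under (L), we have $\bar\mu_i\le\sqrt m$ and $\sum_i\bar\mu_i\le m$. Let $\psi^{(i)}$ consist of the monomials of $\psi$ that use row $i$ of $x^2$; it is zero if $x^2\in S$. Then $\sum_i|\psi^{(i)}|^2\le|\psi|^2$. The form $(\psi-\psi^{(i)})[\omega]$ is independent of $e^2_i$, which has covariance $I/h$. Substituting $e^2_i$ for $y^2_j$ in its $j$-th part therefore divides the expected squared norm by $h$. No substitution of a unit vector increases a norm, so
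\[
\sum_j\|\psi_{ij}\|^2\le\frac2h|\psi|^2+2|\psi^{(i)}|^2 .
\]
Hence the last sum in \eqref{eq:case2} is at most $2(m/h+\sqrt m)|\psi|^2$.

In all cases $\E|J|=O\big(\sqrt{\Lambda(\sqrt m+m/h)}\big)|\varphi||\psi|$, which proves the lemma.
\end{proof}

We can now bound the progress made by all tiles.

\begin{lemma}\label{lem:tile}
For every tiled algorithm with cache size $M$, at every base point,
\[
|\ip{\nabla_\Sigma F}T|\le\eta\sum_t\gamma_t,\qquad\text{where }\eta^2=O\left(\Lambda\Big(\frac{\sqrt M}d+\frac M{d^2}\Big)\right).
\]
\end{lemma}

\begin{proof}
Define the share of tile $t$ by
\[
\Psi^t=\sum_{S:\ x^1\in S\subseteq\{x^1,\dots,x^r\}}\Phi^t_S .
\]
Every set in this sum has size at most $r\le|\Sigma|-2$, and exactly one is a singleton. So Lemma~\ref{lem:conserve}(b) gives $\sum_t\Psi^t=\nabla_\Sigma F$. It suffices to show that $|\ip{\Psi^t}T|\le\eta\gamma_t$.

The form $\Psi^t$ is a sum of at most $m=2^{r-1}M$ products $\varphi\psi$, in which $\varphi$ has the slot $x^1$ and no key slot. Each $\varphi[\omega]$ is thus a linear form in $x^1$, that is, an element of $\R^{N\times h}$. Let $P(\omega)$ project onto the span of these elements, and split it by Lemma~\ref{lem:split}. By \eqref{eq:iso},
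\begin{equation}\label{eq:two}
\ip{\Psi^t}T=\E\ip{\Psi^t[\omega]}{T_P[\omega]}
=\E\ip{\Psi^t[\omega]}{T_{W^{\rm H}}[\omega]}+\E\ip{\Psi^t[\omega]}{T_{W^{\rm L}}[\omega]} .
\end{equation}

For any key slot $\tau$, Lemma~\ref{lem:conserve}(a) with $\sigma=x^1$ gives
\[
\Psi^t=-\sum_S\Phi^t_S ,
\]
where $S$ ranges over the sets that contain $x^1$, omit $\tau$, and contain some other key slot. Use this identity with $\tau=y^1$ in the first term on the right of \eqref{eq:two}, and with $\tau=y^2$ in the second. Lemma~\ref{lem:product} applies to every resulting product, under (H) in the first term and under (L) in the second. In each term the products have total weight at most $\gamma_t$. Since $m=O(M)$ and $h=\Omega(d)$, the claim follows.
\end{proof}

\subsection{The I/O Lower Bound}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:transfer} with the value of $\eta$ from Lemma~\ref{lem:tile}. Here $|\Sigma|-1=8C+1$, $|T|=N$ and $\|G\|=\Theta(\sqrt d)$. By Lemma~\ref{lem:corr}, the left side in Lemma~\ref{lem:transfer} is $\Omega(N\sqrt d)$ when $\epsilon_C$ is small enough. Therefore
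\[
\IO\cdot\kappa_{8C+1}^2=\Omega\Big(\frac{N^2}{\eta^2}\Big)=\Omega\left(\frac{N^2}\Lambda\min\Big(\frac d{\sqrt M},\frac{d^2}M\Big)\right).
\]
Finally, $N/\Lambda=\Omega(\min(N,d^C))$.
\end{proof}

\paragraph{Branching.}
For exact algorithms, the proof also allows data-dependent control flow, such as a running maximum. Suppose that near almost every input the algorithm agrees with a tiled algorithm of cost at most $\IO$. Number the words in order of appearance, padding with zeros, and define $\kappa_k$ using pointwise derivatives. Lemma~\ref{lem:tile} is local, and $\nabla_\Sigma F=\nabla_\Sigma F_0$ almost everywhere. Integration by parts is then applied only to the smooth function $F_0$, so the same bound holds.

\subsection{Rounded Arithmetic}

\begin{proof}[Proof of Theorem~\ref{thm:float}]
Regard the noise $\xi$ as a random seed. For fixed $\xi$, the noisy algorithm is a tiled algorithm whose coefficients and tile maps have been rescaled. Write its words as $g=(1+\lambda\xi_g)g_0$, where $g_0$ does not depend on $\xi_g$. Then
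\[
\|g\|^2\le2\|g_0\|^2,\qquad \partial\hat G/\partial\xi_g=\lambda g_0\bar g .
\]
Words with $g_0=0$ contribute nothing to the gain. For the other words, the second identity shows that the polynomial $\bar g$ has degree at most $D$.

Apply F4 to $g_0$ and to $|\bar g|^2$. With probability at least $1/2$, both $|g_0|\ge c_D\|g_0\|$ and $|\bar g|\ge c_D\|\bar g\|$, where $c_D>0$ depends only on $D$. Hence $\|g\|\|\bar g\|=O(\|g_0\bar g\|)$. Applying F3 in the variables $\xi$ for each fixed input gives
\[
\lambda^2\sum_g\|g_0\bar g\|^2=\|\nabla_\xi\hat G\|^2\le D\,\|\hat G-\E_\xi\hat G\|^2\le D\,\|\hat G-G\|^2=D\delta^2\|G\|^2 .
\]
So $\kappa_0=O(\delta/\lambda)$. By \eqref{eq:poly}, also $\kappa_{8C+1}=O(\delta/\lambda)$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Matching Upper Bounds}

The algorithms below are those of \cite{Dao22} and \cite{SY24}, and our task is to bound their noise gain. We omit the running maximum of FlashAttention, which guards against overflow and does not affect its asymptotic I/O cost.

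Both algorithms cut the index ranges into blocks of size $b$, with a possibly shorter last block. They produce $n_{il}=\sum_jA_{ij}V_{jl}$ and $\ell_i$ as sums of results. They finish with one \emph{division tile} $(n_{il},\ell_i)\mapsto G_{il}$ for each output entry. The affine wiring consists only of these sums and of sums of partial scores, so the I/O bounds also hold in the usual model.

\subsection{Large Cache: \texorpdfstring{$M\ge d^2$}{M >= d2}}

Let $b=\lfloor M/(5d)\rfloor$. For each query block $I$ and key block $J$, one tile reads the rows $Q_i,K_j,V_j$ with $i\in I$ and $j\in J$. It returns $\sum_{j\in J}A_{ij}V_{jl}$ and $\sum_{j\in J}A_{ij}$ for all $i\in I$ and all $l$. The cost is $O(N^2d/b)=O(N^2d^2/M)$.

\subsection{Small Cache: \texorpdfstring{$M<d^2$}{M < d2}}

Let $b=\lfloor\sqrt{M/3}\rfloor$, and also cut the $d$ columns into blocks $L$. There are three further kinds of tile.
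\begin{enumerate}
\item A \emph{score tile} $(I,J,L)$ returns the partial scores $d^{-1/2}\sum_{l\in L}Q_{il}K_{jl}$.
\item An \emph{exponential tile} maps $s_{ij}$ to $A_{ij}$.
\item A \emph{value tile} $(I,J,L)$ reads the corresponding blocks of $A$ and $V$, and returns $\sum_{j\in J}A_{ij}V_{jl}$.
\end{enumerate}
The cost is $O(N^2d/b)=O(N^2d/\sqrt M)$.

\subsection{The Noise Gain}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $f\prec\theta$ if, for all fixed $k$ and $q$, we have $(\E|\nabla^kf|^q)^{1/q}=O(\theta)$ once $d$ is large enough. The constant must be independent of $N,d,M$ and all indices. We use three rules.
\begin{enumerate}
\item Bounds add under sums and multiply under products, by the triangle, Leibniz and H\"older inequalities.
\item An array made of $n$ pieces, each $\prec\theta$, is $\prec\sqrt n\,\theta$. This is the triangle inequality in $L^{q/2}$, for $q\ge2$.
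\item If scalars $f_j\prec\theta$ depend only on $Q$ and $K$, then $\sum_{j\in J}f_jV_{jl}\prec\sqrt{|J|}\,\theta$.
\end{enumerate}
To see the third rule, condition on $Q$ and $K$. The derivatives of order $k$ in these variables form a centered Gaussian vector with second moment $\sum_j|\nabla^kf_j|^2$. The derivatives taken once in $V$ form the array $(\nabla^{k-1}f_j)_j$. The second rule bounds both.

Direct differentiation shows that $s_{ij}\prec1$ and that a partial score is $\prec\sqrt{b/d}$. The chain rule and Lemma~\ref{lem:moments} give $A_{ij}^{\pm1}\prec1$, $\ell_i\prec N$ and $1/\ell_i\prec1/N$. It follows that $p_{ij}\prec1/N$, $n_{il}\prec\sqrt N$ and $G_{il}\prec N^{-1/2}$.

Let $\Delta_{ij}=\partial G/\partial s_{ij}$. Its only nonzero row is row $i$, which equals $p_{ij}(V_j-G_i)$. Thus $\Delta_{ij}\prec\sqrt d/N$. In a tile with blocks $I$ and $J$, the operands $Q_{il}$ and $K_{jl}$ have sensitivities
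\[
d^{-1/2}\sum_{j\in J}K_{jl}\Delta_{ij}\qquad\text{and}\qquad d^{-1/2}\sum_{i\in I}Q_{il}\Delta_{ij}.
\]
The second is $\prec\sqrt b/N$, because its terms occupy different rows. In the first, each of the $d$ nonzero entries of the sum has the form
\[
\sum_{j\in J}K_{jl}p_{ij}V_{jl'}-G_{il'}\sum_{j\in J}K_{jl}p_{ij}\ \prec\ \frac{\sqrt b}N+\frac b{N^{3/2}} .
\]
Since $b\le N$, the first sensitivity is also $\prec\sqrt b/N$. The remaining sensitivities are immediate. The table lists all words of both algorithms, with counts given up to constants.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c|l}
\text{word}&\text{count}&\text{size}&\text{sensitivity}\\\hline
Q_{il},\ K_{jl}&N^2d/b&1&\prec\sqrt b/N\\
V_{jl}&N^2d/b&1&(p_{ij})_{i\in I}\prec\sqrt b/N\\
\sum_{j\in J}A_{ij}V_{jl}&N^2d/b&\sqrt b&1/\ell_i\prec1/N\\
\sum_{j\in J}A_{ij}&N^2/b&b&-G_i/\ell_i\prec\sqrt d/N^{3/2}\\
\text{partial score}&N^2d/b&\sqrt{b/d}&\Delta_{ij}\prec\sqrt d/N\\
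s_{ij},A_{ij}\text{ (exponential tile)}&N^2&1&\Delta_{ij},\ \Delta_{ij}/A_{ij}\prec\sqrt d/N\\
A_{ij}\text{ (value tile)}&N^2d/b&1&(V_{jl}/\ell_i)_{l\in L}\prec\sqrt b/N\\
n_{il}\text{ (division tile)}&Nd&\sqrt N&1/\ell_i\prec1/N\\
\ell_i\text{ (division tile)}&Nd&N&-G_{il}/\ell_i\prec N^{-3/2}\\
G_{il}\text{ (division tile)}&Nd&N^{-1/2}&1
\end{array}
\]
Each row contributes $O(d)$ to the sum in Definition~\ref{def:gain}. Since $\|G\|^2=\Theta(d)$, we conclude that $\kappa_k=O(1)$.
\end{proof}

Repeating every tile $R$ times and averaging the results multiplies $\IO$ by $R$ and divides $\kappa_k^2$ by $R$. So for $N\le d^C$ and $3\le M\le Nd$, the tradeoff of Theorem~\ref{thm:main} is also attained at every smaller gain.

\section{Conclusion}

For polynomially long sequences, we have determined the I/O complexity of stable attention in both cache regimes. The lower bound prescribes no intermediate values, and it holds for approximation on random inputs. Within our model, an asymptotic improvement on FlashAttention, on square tiling, or on the Hong--Kung bound must come with unbounded noise gain.

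The result has limits. Its constants, including the error threshold $\epsilon_C$, deteriorate quickly with $C$. It does not determine the I/O complexity when the gain is unrestricted, as it is for algorithms that emulate long words with several short ones. For $N=d$ and a small cache, Strassen's algorithm shows that polynomial savings are then possible. We leave open the exact tradeoff between I/O and noise gain when the gain is large.

\end{document}
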